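\documentclass[12pt]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\Sy}{\mathfrak{S}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\nest}{\operatorname{ne}}

\begin{document}
\title{Scaling constants and finite convergence for semidefinite approximations of traveling salesman cones.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $G$ be the complete graph or the balanced complete bipartite graph on $N$ vertices. The hierarchy of Barvinok, Veomett and Lasserre approximates the traveling salesman polytope of $G$ from the inside. Veomett, and later Romero and Velasco, bounded the scaling constant of its $k$-th level by roughly $N/k$ for $k\leq N/2$. We prove that at every level this constant is $\max\{1,N/(k+\Theta(\sqrt k))\}$. In particular the hierarchy first becomes exact at level $N-\Theta(\sqrt N)$. We also find a sharp threshold at which the error falls from $N^{-1/2+o(1)}$ to $e^{-\Omega(\sqrt N)}$. It lies at level $N-\sqrt{2N}$ for the complete graph and at level $N-2\sqrt N$ for the bipartite graph.
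\end{abstract}

\maketitle

\section{Introduction}

Linear optimization over traveling salesman polytopes is NP-hard, which makes it natural to compare them with convex sets described by semidefinite programs. A construction of Barvinok and Veomett~\cite{BV} and of Lasserre~\cite{L}, the BVL hierarchy, gives an increasing sequence of such sets inside the polytope. Their quality was estimated by Veomett~\cite{V} and by Romero and Velasco~\cite{RV}. On the binary cube the analogous hierarchy has been analyzed by Slot and Laurent~\cite{SL} by means of orthogonal polynomials.

We make three contributions. We determine the scaling constants of all levels up to the order of their second term, we find how far from the last level the hierarchy becomes exact, and we locate a sharp threshold for the error. To state the results we need some notation.

Let $G$ be a hamiltonian graph with vertices $1,\dots,N$. Let $X$ be the set of its hamiltonian cycles, which we call tours and regard as sets of edges, and let $\mu$ be the uniform probability measure on $X$. For an edge $e$ let $x_e:X\to\{0,1\}$ be the indicator of $e\in u$, and put $x^S:=\prod_{e\in S}x_e$. Let $\FF_k\subseteq\RR^X$ be the space of forms of degree $k$ in the $x_e$. Since $\sum_e x_e=N$, it contains the polynomials of lower degree, and for $k\leq N$ it is spanned by the $x^S$ with $|S|=k$.

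\begin{definition}
A density of level $k$ is a sum $s$ of squares of elements of $\FF_k$ with $\int s\,d\mu=1$. The vectors $(\int x_es\,d\mu)_e$ given by these densities form a convex subset $B(\FF_k)$ of the traveling salesman polytope $B$ of $G$. The scaling constant $\alpha(\FF_k)$ is the infimum of the $\alpha\geq1$ with $B-\overline x\subseteq\alpha(B(\FF_k)-\overline x)$, where $\overline x:=(\int x_e\,d\mu)_e$.
\end{definition}

For $1\leq k\leq N/2$, Romero and Velasco~\cite[Theorem 1.5]{RV} bound $\alpha(\FF_k)$ by explicit quotients of sums, from which they obtain
\begin{equation}\label{Eq:Old}
\alpha(\FF_k)\leq\frac Nk+\frac{10}N\ \text{ for $K_N$},\qquad
\alpha(\FF_k)\leq\frac Nk+\frac{2(k+1)}{k(N-k-3)}\ \text{ for $K_{n,n}$},
\end{equation}
where $N=2n$. The first inequality goes back to~\cite{V}. Both articles stop at $k=N/2$, where the bounds are close to $2$, and leave open how far they are from the truth. Our main result, proven in Section~\ref{Sec:Bounds}, lowers the bounds~\eqref{Eq:Old}, covers all levels, and is optimal up to the coefficient of $\sqrt k$.

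\begin{theorem}\label{Thm:Main}
There is an absolute constant $C$ with the following property. Let $G=K_N$ with $N\geq4$, or let $G=K_{n,n}$ with $N=2n$ sufficiently large. Then for every $k\geq1$,
\[
\max\left\{1,\frac{N}{k+C\sqrt k}\right\}\leq\alpha(\FF_k)\leq\max\left\{1,\frac{N}{k+\frac16\sqrt k}\right\}.
\]
\end{theorem}

\begin{remark}
The quotients of sums in~\cite{RV} are harmonic means of quantities of size at least $N/i$, for $i\geq k$, with weights whose consecutive ratios are at most $2/(i+1-k)$. They are therefore at least $N/(k+2)$, so Theorem~\ref{Thm:Main} improves them as well once $k$ exceeds an absolute constant. For small $k$ they can be better than our upper bound, whose constant $\frac16$ is not optimized.
\end{remark}

The hierarchy is exact as soon as $\FF_k=\RR^X$ (see~\cite[Remark 2.2]{RV}). For $k=N-1$ this holds because a tour is determined by $N-1$ of its edges. In Section~\ref{Sec:Finite} we show that it happens much earlier, on every graph.

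\begin{theorem}\label{Thm:Exact}
Let $G$ be any hamiltonian graph on $N$ vertices. If $k\geq N-\lceil\sqrt N/2\rceil$ then $\FF_k=\RR^X$ and $\alpha(\FF_k)=1$.
\end{theorem}

By Theorem~\ref{Thm:Main} the order $\sqrt N$ cannot be improved. Our last result describes the levels at distance of order $\sqrt N$ from the top.

\begin{theorem}\label{Thm:Threshold}
Let $\kappa:=\sqrt2$ if $G=K_N$ and $\kappa:=2$ if $G=K_{n,n}$. For every $\varepsilon>0$ there is $\delta>0$ such that, for all sufficiently large $N$,
\begin{enumerate}
\item if $k\geq N-(\kappa-\varepsilon)\sqrt N$ then $\alpha(\FF_k)\leq1+e^{-\delta\sqrt N}$;
\item if $k\leq N-(\kappa+\varepsilon)\sqrt N$ then $\alpha(\FF_k)\geq1+\delta/(\sqrt N\log N)$.
\end{enumerate}
\end{theorem}

\begin{remark}
For these two graphs the first exact level thus lies between $N-(\kappa+o(1))\sqrt N$ and $N-\sqrt N/2$. We do not determine its precise constant, nor the best coefficients of $\sqrt k$ in Theorem~\ref{Thm:Main}.
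\end{remark}

Several ideas in the proofs come from earlier work. Squaring a sum of monomials supported on one tour is the device of~\cite{RV}. The proof of Theorem~\ref{Thm:Exact} adapts the argument by which Razmyslov~\cite{Razm} bounded the nilpotency index in the Nagata--Higman theorem. That hamiltonicity involves only Young diagrams close to hooks underlies the rank computations of Raz and Spieker~\cite{RS} and of Curticapean, Lindzey and Nederlof~\cite{CLN}. The splitting of a function used in our lower bound is inspired by the compressed oracle arguments of Zhandry~\cite{Z} and Rosmanis~\cite{Ro}. Finally, the relation between Hilbert functions and monotone subsequences behind Theorem~\ref{Thm:Threshold} was found for permutations, matchings and contingency tables in~\cite{Rh}, \cite{LMRZ} and~\cite{OR}.

\section{Finite convergence of the hierarchy.}\label{Sec:Finite}

In this section we encode tours by perfect matchings, prove Theorem~\ref{Thm:Exact}, and give two criteria for bounding scaling constants. We refer to~\cite[Chapter 7]{St} for standard facts on the symmetric groups $\Sy_p$. For a set of edges $S$ we write $\iota(S)$ for the number of vertices not covered by $S$.

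Attach to each vertex $v$ the two half-edges $2v-1$ and $2v$, and let $\MM$ be the set of perfect matchings of $\{1,\dots,2N\}$. Each $M\in\MM$ projects to a $2$-regular multigraph, and each tour has $2^N$ lifts. For $f\in\RR^X$ define $\tilde f\in\RR^\MM$ by $\tilde f(M):=f(u)$ if $M$ lifts $u\in X$, and by $\tilde f(M):=0$ otherwise. We give $\RR^X$ and $\RR^\MM$ their standard inner products.

For a partial matching $P$ let $y^P\in\RR^\MM$ be the indicator of $P\subseteq M$. Either no lift of a tour contains $P$, or $P$ projects bijectively onto a set of edges $S$ and
\begin{equation}\label{Eq:Lifts}
\sum_{M\text{ lifts }u}y^P(M)=2^{\iota(S)}x^S(u)\quad\text{for all }u\in X.
\end{equation}

A partition is even if all its parts are even. As an $\Sy_{2N}$-module, $\RR^\MM$ is the orthogonal sum of one irreducible module $V_\Lambda$ for each even $\Lambda\vdash2N$. By~\cite[Theorem 4.4]{LMRZ},
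\begin{equation}\label{Eq:Degree}
\operatorname{span}\{y^P:|P|=N-m\}=\bigoplus_{\Lambda_1\geq2m}V_\Lambda .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{Thm:Exact}]
Let $m:=\lceil\sqrt N/2\rceil$ and let $w\in\RR^X$ be orthogonal to $\FF_{N-m}$. By~\eqref{Eq:Lifts} and~\eqref{Eq:Degree}, $\tilde w$ lies in the sum of the $V_\Lambda$ with $\Lambda_1\leq2m-2$.

For $\sigma\in\Sy_N$ let $\hat w(\sigma)$ be the value of $\tilde w$ on the matching with pairs $\{2v,2\sigma(v)-1\}$. Restriction to these matchings is equivariant for $\Sy_N$, which permutes the odd half-edges and acts on $\RR^{\Sy_N}$ by left translation. By the branching rule, every constituent $\tau\vdash N$ of the module $W$ generated by $\hat w$ has $\tau_1\leq2m-2$.

The function $\hat w$ is supported on the $N$-cycles, so $\operatorname{sgn}\cdot\hat w=\pm\hat w$. Hence $W\cong W\otimes\operatorname{sgn}$, and the set of constituents of $W$ is closed under transposition. Each of them therefore fits in a square of side $2m-2$. Since $(2m-2)^2<N$, we get $\hat w=0$. Every tour arises from an $N$-cycle, so $w=0$. Thus $\FF_{N-m}=\RR^X$. Every point mass then has a density of level $N-m$, and $B(\FF_{N-m})=B$.
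\end{proof}

\subsection{Criteria for scaling constants}
From now on $G$ is $K_N$ or $K_{n,n}$, with $N\geq4$. Its automorphisms act transitively on tours and on edges. The number $\eta:=\int x_e\,d\mu$ equals $2/(N-1)$ for $K_N$ and $4/N$ for $K_{n,n}$. Fix a tour $u_0$ and let $T:=\sum_{e\in u_0}x_e$.

Let $B^\vee(\FF_k)$ be the set of $\lambda\in\FF_1$ with $\int\lambda\,d\mu=1$ and $\int\lambda f^2d\mu\geq0$ for all $f\in\FF_k$. By~\cite[Theorem 1.4]{RV},
\begin{equation}\label{Eq:Alpha}
\alpha(\FF_k)=1-\inf_{\lambda\in B^\vee(\FF_k)}\min_{u\in X}\lambda(u).
\end{equation}
The densities in~\cite{V,RV} must give the same probability to all edges outside $u_0$. The next lemma shows that an inequality is enough.

\begin{lemma}\label{Lem:Criteria}
Let $t$ and $L$ be positive numbers.
\begin{enumerate}
\item If some density $s$ of level $k$ satisfies $\int x_es\,d\mu\leq(1-t)\eta$ for all edges $e\notin u_0$, then $\alpha(\FF_k)\leq1/t$.
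\item If every density $s$ of level $k$ satisfies $\int Ts\,d\mu\leq L$, then $\alpha(\FF_k)\geq N/L$.
\end{enumerate}
\end{lemma}

\begin{proof}
$(1)$ Let $\lambda\in B^\vee(\FF_k)$ have minimum $1-a$. After applying an automorphism we may assume that the minimum is attained at $u_0$. Number the vertices along $u_0$. The rotations of $u_0$ are automorphisms of $G$. Averaging over them keeps $\lambda$ in $B^\vee(\FF_k)$ and preserves its minimum, so we may write
\[
\lambda=1-a+\sum_{e\notin u_0}c_ex_e
\]
with rotation invariant coefficients. Let $e=\{i,j\}\notin u_0$ be an edge of $G$. Replacing $\{i,i+1\}$ and $\{j,j+1\}$ in $u_0$ by $\{i,j\}$ and $\{i+1,j+1\}$ gives a tour on which $\lambda$ equals $1-a+2c_e$. Hence $c_e\geq0$. Also $\eta\sum c_e=a$, because $\int\lambda\,d\mu=1$. Therefore
\[
0\leq\int\lambda s\,d\mu\leq1-a+(1-t)a=1-ta,
\]
and the claim follows from~\eqref{Eq:Alpha}.

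$(2)$ We may assume $L<N$. Taking $s=1$ gives $\overline T:=\int T\,d\mu\leq L$. For $L<L'<N$ the function $(L'-T)/(L'-\overline T)$ lies in $B^\vee(\FF_k)$. Evaluating it at $u_0$ gives $\alpha(\FF_k)\geq(N-\overline T)/(L'-\overline T)\geq N/L'$. Now let $L'$ tend to $L$.
\end{proof}

\section{Complete and complete bipartite graphs.}\label{Sec:Bounds}

We prove the two inequalities of Theorem~\ref{Thm:Main} separately and then turn to Theorem~\ref{Thm:Threshold}.

\subsection{Upper bounds.}
For $1\leq j\leq N$ define
\[
s_j:=\sum_{U\subseteq u_0,\ |U|=j}2^{\iota(U)}x^U,
\]
and let $\mu_j$ be the probability measure proportional to $s_j\mu$.

Suppose that $m:=N-j\geq1$. Deleting a set $R$ of $m$ edges from $u_0$ leaves a set $U$ forming $m$ paths, where isolated vertices count as paths. Each path has two ends, and the ends located at a vertex correspond to the edges of $R$ containing it. A \emph{closing} of $U$ is a perfect matching of the $2m$ ends which completes $U$ to a tour of $G$. Each tour containing $U$ comes from exactly $2^{\iota(U)}$ closings. So $\mu_j$ is the law of the tour given by a uniformly random pair consisting of a set $U$ and a closing of it.

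In $K_N$ any system of $m$ disjoint paths covering the vertices has $2^{m-1}(m-1)!$ closings. In $K_{n,n}$ call a path unbalanced if it has an odd number of vertices. There are $2a$ such paths, $a$ of them with both ends on each side, and the number of closings is
\[
g(a)(m-1)!,\qquad g(a):=4^a\binom{2a}{a}^{-1}.
\]
This is clear for $a=0$. For $a\geq1$ the unbalanced paths must alternate, which leaves $2^{2a-1}a!(a-1)!$ ways to join them in a cycle, and the other paths can be inserted in $(m-1)!/(2a-1)!$ ways. Equivalent counts appear in~\cite{V,RV}.

We write $a(R)$ for the value of $a$ determined by $R$. Adding an edge to $R$ increases $a(R)$ by $0$ or $1$. Moreover
\begin{equation}\label{Eq:g}
\frac{g(a+1)}{g(a)}=\frac{2a+2}{2a+1},\qquad\frac{g(a+2)}{g(a)}\leq1+\frac2{2a+1}.
\end{equation}
Put $Z_m:=2^{m-1}$ for $K_N$. For $K_{n,n}$ put $Z_m:=\EE\,g(a(R))$, where $R$ is a uniformly random $m$-subset of $u_0$. Deleting a random element of $R$ shows that $Z_{m-1}\geq Z_m/2$ for $m\geq2$. With $b_m:=Z_m/m$ and $b_0:=1=b_1$ we have, for both graphs,
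\begin{equation}\label{Eq:Mass}
\sum_{u\in X}s_j(u)=\frac{N!}{j!}\,b_{N-j},\qquad b_{m-1}\geq\frac{b_m}2 .
\end{equation}

\begin{lemma}\label{Lem:Marginals}
Let $\theta:=1$ for $K_N$ and $\theta:=1-\frac{40}{N-1}$ for $K_{n,n}$. Every edge $e\notin u_0$ satisfies
\[
\int x_e\,d\mu_j\leq\left(1-\frac{\theta j}N\right)\eta .
\]
\end{lemma}

\begin{proof}
If $m\leq1$ then $\mu_j$ is concentrated on $u_0$, so let $m\geq2$. Write $e=\{v,w\}$. There are four ways to choose edges $e_1\ni v$ and $e_2\ni w$ of $u_0$, and each such pair lies in a uniformly random $R$ with probability $\frac{m(m-1)}{N(N-1)}$. If the two corresponding ends lie on one path, no closing pairs them. Otherwise the closings which pair them are the closings of a system of $m-1$ paths. For $K_N$ this gives
\[
\int x_e\,d\mu_j\leq4\,\frac{m(m-1)}{N(N-1)}\cdot\frac1{2(m-1)}=\frac mN\,\eta .
\]

For $K_{n,n}$ let $a'(R):=a(R)-1$ if $v$ and $w$ both lie on unbalanced paths, and $a'(R):=a(R)$ otherwise. Let $R^*$ consist of $e_1$, $e_2$ and a uniformly random $(m-2)$-subset of $R\setminus\{e_1,e_2\}$. Then $R^*$ is uniform among the $m$-sets containing $e_1$ and $e_2$, so
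\[
\int x_e\,d\mu_j\leq\eta\,\frac m{N-1}\max_{e_1,e_2}\frac{\EE\,g(a'(R^*))}{Z_m}.
\]
It therefore suffices to prove that
\begin{equation}\label{Eq:Coupling}
\EE\,g(a'(R^*))\leq\left(1-\frac1N+\frac{40j}{mN}\right)Z_m .
\end{equation}
Write $a=a(R)$ and note that $a'(R^*)\leq a+2$.

Suppose that $j<N/4$. There are at least $N-2j$ isolated vertices, so $N/2<2a\leq N$. Since $g$ increases and $g(a)/a$ decreases, it follows that $g(a)\leq2Z_m$ always. With probability at least $1-4j/N$, all four edges of $u_0$ at $v$ and $w$ lie in $R$. In that case $R^*=R$ and $g(a'(R^*))=g(a-1)\leq(1-1/N)g(a)$. In the remaining case $g(a'(R^*))\leq(1+4/N)g(a)$ by~\eqref{Eq:g}. So the left side of~\eqref{Eq:Coupling} is at most $(1-\frac1N)Z_m+\frac{4j}N\cdot\frac5N\cdot2Z_m$, as required.

Suppose that $j\geq N/4$. Read from a random edge of $R$, the numbers of vertices of the paths form a uniformly random composition of $N$ into $m$ parts. For even $b$, there are $\binom mb\binom{(N+b)/2-1}{m-1}$ compositions with $b$ odd parts. The second factor is nondecreasing in $b$, hence
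\[
\EE\frac1{2a+1}\leq2^{1-m}\sum_{b\text{ even}}\binom mb\frac1{b+1}=\frac2{m+1}.
\]
An increasing and a decreasing function of $a$ have nonpositive covariance, so~\eqref{Eq:g} gives $\EE\,g(a+2)\leq(1+4/m)Z_m$. This implies~\eqref{Eq:Coupling}, because $\frac4m+\frac1N\leq\frac5m\leq\frac{20j}{mN}$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{Thm:Main}]
By Theorem~\ref{Thm:Exact} we may assume that $N-k>\lceil\sqrt N/2\rceil$. For a set of vertices $Q$, let $f_Q\in\FF_k$ be the sum of the $x^S$ over all $k$-subsets $S\subseteq u_0$ which cover no vertex of $Q$. A product $x^Sx^{S'}$ occurs in $f_Q^2$ for exactly $2^{\iota(S\cup S')}$ sets $Q$. Counting the pairs $(S,S')$ with a given union, we obtain
\[
\sum_Qf_Q^2=\sum_{i=0}^{\min(k,N-k)}\frac{(k+i)!}{i!^2(k-i)!}\,s_{k+i}.
\]
After normalization this is a density of level $k$. It defines a convex combination $\sum_iw_i\mu_{k+i}$, and by~\eqref{Eq:Mass} consecutive weights satisfy
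\[
\frac{w_{i+1}}{w_i}\geq\frac{k-i}{2(i+1)^2}.
\]

We claim that $\sum_iiw_i\geq\sqrt k/5$. If $k\leq20$, this mean is at least $w_1/(w_0+w_1)\geq k/(k+2)\geq\sqrt k/5$. If $k>20$, let $I:=\lceil\sqrt k/2\rceil$, so that $3\leq I\leq\min(k,N-k)$. Then $k-I+1\geq2I^2$: this is clear for $I=3$, and for $I\geq4$ it follows from $k\geq4(I-1)^2+1$. Hence $w_0\leq\dots\leq w_I$, and the mean is at least $I/2\geq\sqrt k/4$.

By Lemma~\ref{Lem:Marginals} we can apply Lemma~\ref{Lem:Criteria}$(1)$ with $t=\theta(k+\sqrt k/5)/N$. This settles the case of $K_N$. For $K_{n,n}$ we have $Nt\geq k+\sqrt k/5-48k/(N-1)$, which is at least $k+\sqrt k/6$ once $N>1440^2$.
\end{proof}

\subsection{Lower bounds.}
We must show that no density of level $k$ gives $T$ a mean above $k+C\sqrt k$. The difficulty is that the extension by zero $\tilde f$ of a polynomial of low degree need not have low degree on $\MM$. It does retain a weaker property. For a Young diagram $\Lambda$, let $\cov_p(\Lambda)$ be the largest number of its boxes that can be covered by $p$ lines, a line being a row or a column.

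\begin{lemma}\label{Lem:Support}
If $f\in\FF_k$ and $m:=N-k\geq1$, then $\tilde f$ lies in the sum of the $V_\Lambda$ with $\cov_8(\Lambda)\geq2m$.
\end{lemma}

\begin{proof}
We may assume that $f=x^S$, where $S$ forms $m$ paths. A lift $M$ of a tour containing $S$ contains a unique lift $P$ of $S$, which leaves two free half-edges on each path. Name those of the first path its head and its tail. Following the tour, $M$ then determines a head and a tail on every path, and it pairs heads with tails.

Grouping the matchings by $P$ and by the choice of heads, we write $\tilde f$ as a sum of products $F_0F_1$. Here $F_0$ is the indicator of the matchings which contain $P$ and, for some $m$-cycle $\sigma\in\Sy_m$, pair the head of each path $i$ with the tail of path $\sigma(i)$. For $K_N$ we take $F_1=1$. For $K_{n,n}$, $F_1$ is the indicator that all pairs join opposite sides.

By the Murnaghan--Nakayama rule, the indicator of the $m$-cycles is a combination of characters of hooks. So under the group $\Sy_m\times\Sy_m$ permuting heads and tails, $F_0$ generates a sum of tensor products of two hooks. Let $Y$ be this group for $K_N$, and its subgroup preserving the two sides for $K_{n,n}$. Then $Y$ is a Young subgroup of $\Sy_{2m}$ with at most four factors, and it fixes $F_1$. Subdiagrams of hooks are hooks, so the $Y$-module generated by $F_0F_1$ is a sum of tensor products of at most four hooks.

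Each hook occurs in a module induced from the product of a trivial and a sign representation. By the Pieri rules, after inducing from $Y$ to $\Sy_{2m}$ every constituent can be built from at most four horizontal strips followed by at most four vertical strips. Its $2m$ boxes thus lie in the first four rows and the first four columns. After inducing further to $\Sy_{2N}$, every constituent contains such a diagram. The $\Sy_{2N}$-module generated by $F_0F_1$ is a quotient of this induced module.
\end{proof}

Let $\Lambda$ be a partition with $\ell$ rows, let $d_\Lambda$ be the dimension of its irreducible module, and put $l_a:=\Lambda_a+\ell-a$. If $\square$ is a corner (a removable box) in row $a$, the Frobenius formula $d_\Lambda=|\Lambda|!\prod_{a<b}(l_a-l_b)/\prod_al_a!$ gives
\begin{equation}\label{Eq:r}
r(\Lambda,\square):=\frac{|\Lambda|\,d_{\Lambda-\square}}{d_\Lambda}=l_a\prod_{b\neq a}\left(1-\frac1{l_a-l_b}\right).
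\end{equation}

Now let $\Lambda\vdash2N$ be even and let $i$ be a half-edge. Under the stabilizer of $i$, the module $V_\Lambda$ splits into irreducible modules of shapes $\Lambda-\square$. Let $\Pi^i_{\Lambda,\square}$ be the orthogonal projections of $\RR^\MM$ onto them, and let $\Pi_\Lambda$ be the projection onto $V_\Lambda$. For $j\neq i$ let $D_{ij}$ denote restriction to the matchings containing $\{i,j\}$. Its target is the space of functions on the perfect matchings of $2N-2$ points, that is, the orthogonal sum of the $V_\nu$ with $\nu\vdash2N-2$ even.

\begin{lemma}\label{Lem:Branching}
Let $\nu=\nu(\Lambda,\square)$ be the even partition obtained from $\Lambda$ by removing $\square$ and the box to its left. Then
\begin{enumerate}
\item $\sum_i\Pi^i_{\Lambda,\square}=r(\Lambda,\square)\,\Pi_\Lambda$;
\item $D_{ij}\Pi^i_{\Lambda,\square}$ maps into $V_\nu$, and its squared norm is at most $8/r(\Lambda,\square)$.
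\end{enumerate}
\end{lemma}

\begin{proof}
$(1)$ The sum commutes with $\Sy_{2N}$, so it is a multiple of $\Pi_\Lambda$. Now compare traces.

$(2)$ Let $\tau:=\Lambda-\square$ and $\Pi:=\Pi^i_{\Lambda,\square}$. The only even partition obtained from $\tau$ by removing a box is $\nu$. By Schur's lemma $D_{ij}\Pi$ maps into $V_\nu$, and $\Pi D_{ij}^*D_{ij}\Pi$ is a scalar $\beta$ times a projection of rank $d_\nu$. By symmetry $\beta$ does not depend on $j$. Since $\sum_{j\neq i}D_{ij}^*D_{ij}$ is the identity, taking traces gives $(2N-1)\beta d_\nu=d_\tau$. Thus $\beta=1/r(\tau,\square')$, where $\nu=\tau-\square'$. If $\square$ is in row $a$, then~\eqref{Eq:r} gives
\[
\beta\,r(\Lambda,\square)=\frac{l_a}{l_a-1}\prod_{b\neq a}\frac{t_b^2}{t_b^2-1},\qquad t_b:=l_a-l_b-1.
\]
Here $l_a\geq2$, and the $t_b$ are distinct integers with $|t_b|\geq2$. As $\prod_{t\geq2}t^2/(t^2-1)=2$, the right side is at most $8$.
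\end{proof}

The next lemma is the heart of the argument. It says that corners of bounded total weight account for as much of the sum $\sum_\square r(\Lambda,\square)=|\Lambda|$ as the long lines of $\Lambda$ do, and that the weights can be chosen consistently for nearby diagrams.

\begin{definition}
A cluster is a family of pairs $(\Lambda,\square)$, each consisting of a diagram and one of its corners, such that the boxes $\square$ lie in distinct rows and in distinct columns, and each of the diagrams has at most two boxes outside any other.
\end{definition}

\begin{lemma}\label{Lem:Weights}
For every $p\geq0$ there are a constant $A_p$ and numbers $\psi_p(\Lambda,\square)\in[0,1]$, defined for all partitions and all their corners, such that
\begin{enumerate}
\item $\sum_\square r(\Lambda,\square)\psi_p(\Lambda,\square)\geq\cov_p(\Lambda)-p^2$ for every $\Lambda$;
\item the sum of $\psi_p$ over any cluster is at most $A_p$.
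\end{enumerate}
\end{lemma}

\begin{proof}
We use induction, starting from $\psi_0=0$ and $A_0=0$. Transposition preserves $r$, $\cov_p$ and clusters. So it suffices to treat diagrams with $\ell\leq\Lambda_1$ rows, to extend $\psi_p$ to the others by transposition, and to double the constant.

For $1\leq a\leq\ell$ let $r_a$ be the right side of~\eqref{Eq:r}, which vanishes if row $a$ has no corner. Let $h_a:=\Lambda_1-\Lambda_a+a$. Partial fractions give the following identity, familiar from Kerov's work~\cite{K}:
\[
w\prod_a\left(1-\frac1{w-l_a}\right)=w-\ell-\sum_a\frac{r_a}{w-l_a}.
\]
Substituting $w=\Lambda_1+\ell+z$ with $z\geq0$ we get
\begin{equation}\label{Eq:Kerov}
\sum_a\frac{r_a}{h_a+z}=\Lambda_1+z-(\Lambda_1+\ell+z)\prod_a\left(1-\frac1{h_a+z}\right).
\end{equation}
Let $z(\Lambda)$ be the least real $z\geq2p$ with $\sum_a1/(h_a+z)\leq2$, and put $\gamma_a(\Lambda):=1/(h_a+z(\Lambda))$. Below, $a$ denotes the row of $\square$.

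\emph{Case 1: $z(\Lambda)>2p$.} Define $\psi_p(\Lambda,\square):=2p\,\gamma_a(\Lambda)$, which lies in $[0,1]$. Here $\sum_a\gamma_a=2$, so at $z=z(\Lambda)$ the product in~\eqref{Eq:Kerov} is at most $e^{-2}<1/4$. Since $\ell\leq\Lambda_1$, we get $\sum_ar_a\gamma_a\geq\Lambda_1/2$. The sum in $(1)$ is therefore at least $p\Lambda_1\geq\cov_p(\Lambda)$.

\emph{Case 2: $z(\Lambda)=2p$.} Let $\overline\Lambda$ be $\Lambda$ without its first row and define
\[
\psi_p(\Lambda,\square):=\frac1{h_a}+\left(1-\frac1{h_a}\right)\psi_{p-1}(\overline\Lambda,\square)\in[0,1].
\]
For $a=1$ we have $h_1=1$ and the second term is omitted. Taking $z=0$ in~\eqref{Eq:Kerov} gives $\sum_ar_a/h_a=\Lambda_1$. For $a\geq2$, \eqref{Eq:r} gives $r_a(1-1/h_a)=r(\overline\Lambda,\square)$. So the sum in $(1)$ is at least $\Lambda_1+\cov_{p-1}(\overline\Lambda)-(p-1)^2$. This proves $(1)$, because
\[
\cov_p(\Lambda)\leq\Lambda_1+\cov_{p-1}(\overline\Lambda)+p-1 .
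\]
To see the last inequality, discard one of the $p$ lines, choosing the first row if it is among them. The discarded line has at most $\Lambda_1$ boxes, and the others cover at most $p-1$ boxes of the first row.

It remains to prove $(2)$. In both cases
\[
\psi_p(\Lambda,\square)\leq(2p+1)\gamma_a(\Lambda)+\psi_{p-1}(\overline\Lambda,\square),
\]
with the last term omitted for $a=1$. As $(\Lambda,\square)$ runs over a cluster, the pairs $(\overline\Lambda,\square)$ with $a\geq2$ form a cluster, so the last terms add up to at most $A_{p-1}$.

Let $\Lambda^*$ be a diagram of the cluster for which $z(\Lambda^*)$ is smallest, and let $\ell^*$ be its number of rows. If a member $(\Lambda,\square)$ has $a\leq\ell^*$, then $h_a(\Lambda^*)\leq h_a(\Lambda)+4$, and so $\gamma_a(\Lambda)\leq3\gamma_a(\Lambda^*)$. The rows $a$ are distinct, and at most two of them exceed $\ell^*$. Hence the terms $\gamma_a(\Lambda)$ add up to at most $3\cdot2+2=8$. We may take $A_p:=2(8(2p+1)+A_{p-1})$.
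\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{Thm:Main}]
We may assume $k<N$. Let $f\in\FF_k$ be normalized so that $F:=\tilde f$ has norm one. For a half-edge $i$ at a vertex $v$, let $J(i)$ be the set of the four half-edges at the neighbors of $v$ in $u_0$. Then
\begin{equation}\label{Eq:T}
2\,\frac{\int Tf^2d\mu}{\int f^2d\mu}=\sum_i\sum_{j\in J(i)}\|D_{ij}F\|^2 .
\end{equation}
Put $\psi:=\psi_8$ and $A:=A_8$. For each $i$ write $F=F_i'+F_i''$, where
\[
F_i'':=\sum_{\Lambda,\square}\psi(\Lambda,\square)\,\Pi^i_{\Lambda,\square}F .
\]
For fixed $i$ the projections $\Pi^i_{\Lambda,\square}$ are mutually orthogonal and add up to the identity. By Lemma~\ref{Lem:Branching}$(1)$,
\[
\sum_i\sum_{j\in J(i)}\|D_{ij}F_i'\|^2\leq\sum_i\|F_i'\|^2
=\sum_\Lambda\|\Pi_\Lambda F\|^2\sum_\square r(\Lambda,\square)\bigl(1-\psi(\Lambda,\square)\bigr)^2 .
\]
By Lemma~\ref{Lem:Weights}$(1)$ the inner sum is at most $2N-\cov_8(\Lambda)+64$. By Lemma~\ref{Lem:Support} the whole expression is then at most $2k+64$.

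The corners of one diagram form a cluster, and so do the pairs $(\Lambda,\square)$ with a given value of $\nu(\Lambda,\square)$. Apply the Cauchy--Schwarz inequality to the component of $D_{ij}F_i''$ in each $V_\nu$. Lemmas~\ref{Lem:Branching}$(2)$ and~\ref{Lem:Weights}$(2)$ give
\[
\|D_{ij}F_i''\|^2\leq A\sum_{\Lambda,\square}\psi(\Lambda,\square)\frac8{r(\Lambda,\square)}\|\Pi^i_{\Lambda,\square}F\|^2 .
\]
Summing and using Lemma~\ref{Lem:Branching}$(1)$ again,
\[
\sum_i\sum_{j\in J(i)}\|D_{ij}F_i''\|^2\leq32A\sum_\Lambda\|\Pi_\Lambda F\|^2\sum_\square\psi(\Lambda,\square)\leq32A^2 .
\]
The triangle inequality in~\eqref{Eq:T} now yields
\[
\int Tf^2d\mu\leq\left(\sqrt{k+32}+4A\right)^2\int f^2d\mu\leq(k+C\sqrt k)\int f^2d\mu
\]
for an absolute constant $C$. The inequality extends to sums of squares, and Lemma~\ref{Lem:Criteria}$(2)$ finishes the proof.
\end{proof}

\subsection{The threshold.}
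Theorem~\ref{Thm:Threshold} follows from a threshold for the normalized Hilbert function $\rho_k:=\dim\FF_k/|X|$. Throughout, $m:=N-k\geq1$.

For $K_N$ let $\Omega:=\MM$. For $K_{n,n}$ take $\{1,\dots,n\}$ as one side, and let $\Omega$ be the set of matchings between $\{1,\dots,N\}$ and $\{N+1,\dots,2N\}$. We view matchings as involutions. In the bipartite case we also identify $M$ with the permutation $\pi\in\Sy_N$ given by $M(i)=N+\pi(i)$.

The group $H:=\Sy_2^N$ acts on $\Omega$ by exchanging the half-edges at each vertex. Its orbits correspond to $2$-regular multigraphs, and $X$ is a set of orbits. The orbit of $M$ contains exactly one matching $M^*$ with $M^*(2v-1)>M^*(2v)$ for all $v$. Indeed, this condition forces the labeling at a vertex with two distinct neighbors, selects one of the two lifts of a double edge, and always holds at a loop.

A $p$-nesting is a set of pairs $\{i_1,j_1\},\dots,\{i_p,j_p\}$ with $i_1<\dots<i_p<j_p<\dots<j_1$. Let $\nest(M)$ be the largest size of a nesting in $M$. It is half the length of a longest decreasing subsequence of the involution $M$. In the bipartite case it is also the length of a longest decreasing subsequence of $\pi$.

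\begin{lemma}\label{Lem:Hilbert}
If $M$ is uniformly distributed in $\Omega$, then
\[
\rho_k\leq2N^2\,\PP(\nest(M^*)\geq m)^{1/2}\quad\text{and}\quad1-\rho_k\leq2N^2\,\PP(\nest(M^*)<m)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $W\subseteq\RR^\Omega$ be the span of the $y^P$ with $|P|=k$. We claim that the dimension of the space of invariants $W^H$ is the number of orbits with $\nest(M^*)\geq m$.

For $K_N$ we use~\eqref{Eq:Degree}. By Young's rule, $\dim V_\Lambda^H$ counts the standard tableaux of shape $\Lambda$ with no descent at an odd position. Their transposes have even columns, a first column of length $\Lambda_1$, and a descent at every odd position. The Robinson--Schensted correspondence is a bijection from $\MM$ onto the standard tableaux with even columns. It preserves descent sets, and the first column of the tableau of $M$ has length $2\nest(M)$. This proves the claim for $K_N$.

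For $K_{n,n}$, the space $W$ is the sum of the two-sided ideals of $\RR^{\Sy_N}$ indexed by the $\tau\vdash N$ with $\tau_1\geq m$ (see~\cite[Theorem 7]{EFP}). By the same reasoning, $\dim W^H$ counts the pairs of standard tableaux of equal shape with at least $m$ rows and with descents at all odd positions. These correspond to the permutations $\pi$ with a decreasing subsequence of length $m$ such that $\pi$ and $\pi^{-1}$ have descents at all odd positions. The claim follows.

Regard $W^H$ as a space of functions on the orbits. By~\eqref{Eq:Lifts} its restriction to $X$ is $\FF_k$. Restriction increases neither dimension nor codimension. So $\dim\FF_k$ is at most the number of orbits with $\nest(M^*)\geq m$, and $|X|-\dim\FF_k$ is at most the number of the other orbits.

It remains to pass from orbits to probabilities. Let $c(M)$ be the number of components of the multigraph of $M$. An element of $H$ fixing $M$ is determined by its action at one vertex of each component, so the orbit of $M$ has at least $2^{N-c(M)}$ elements. Exposing one pair at a time gives
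\[
\EE\,q^{c(M)}=\prod_{i=1}^{N'}\frac{2i-2+q}{2i-1}.
\]
Here $N'=N$ for $K_N$. For $K_{n,n}$ we have $N'=n$, since suppressing the vertices of one side leaves a uniformly random matching of the half-edges of the other. It follows that $\PP(c(M)=1)\geq1/N$ and $\EE\,4^{c(M)}\leq4N^2$. Thus $|X|\geq2^{-N}|\Omega|/N$. By the Cauchy--Schwarz inequality, the number of orbits in an $H$-invariant event $E$ is at most
\[
2^{-N}|\Omega|\,\EE\bigl(2^{c(M)}1_E\bigr)\leq2N^2|X|\,\PP(E)^{1/2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{Lem:Nesting}
For every $\varepsilon>0$ there is $\delta>0$ such that, for all large $N$,
\[
\PP\left(|\nest(M^*)-\kappa\sqrt N|\geq\varepsilon\sqrt N\right)\leq e^{-\delta\sqrt N}.
\]
\end{lemma}

\begin{proof}
We first recall why the statement holds with $M$ in place of $M^*$. The longest decreasing subsequence of a uniformly random permutation of $L$ points has length $(2+o(1))\sqrt L$ in probability~\cite{LS,VK}. The same is true for a uniformly random fixed-point-free involution~\cite{BR}. Hence a median $\xi$ of $\nest(M)$ is $(\kappa+o(1))\sqrt N$.

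We can generate $M$ from a uniformly random permutation, namely $\pi$ for $K_{n,n}$, and a permutation of the half-edges whose consecutive values are paired for $K_N$. Exchanging two values changes $\nest(M)$ by at most $2$, and the inequality $\nest(M)\geq p$ is certified by at most $2p$ values. For such functions McDiarmid's inequality~\cite[Theorem 1.1]{McD} gives
\[
\PP(|\nest(M)-\xi|\geq t)\leq4\exp\left(-\frac{c_0t^2}{\xi+t}\right)
\]
with an absolute constant $c_0>0$. This proves the statement for $M$.

Now assume $\varepsilon<1/2$ and let $p$ be an integer with $\sqrt N\leq p\leq3\sqrt N$. Call $M$ exceptional if some matching in its orbit has a $p$-nesting which uses both half-edges of at least $\varepsilon\sqrt N/2$ vertices.

Consider the $p$-nestings which use $a$ vertices twice and $2p-2a$ vertices once. There are at most $N^{2p-a}/(a!(2p-2a)!)$ choices for these vertices and at most $4^p$ choices for the half-edges, which determine the nesting. Each nesting has at most $4^p$ images under $H$, and each image lies in $M$ with probability at most $(2/N)^p$. Moreover
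\[
a!(2p-2a)!\geq4^{-p}(2p-a)!\geq4^{-p}(\sqrt N/e)^{2p-a}.
\]
For large $N$, the probability that $M$ is exceptional is therefore at most
\[
\sum_{a\geq\varepsilon\sqrt N/2}(128e^2)^pN^{-a/2}\leq e^{-\sqrt N}.
\]

Suppose that $M$ is not exceptional and that one of $M$, $M^*$ has a $p$-nesting. Deleting fewer than $\varepsilon\sqrt N/2$ pairs leaves a nesting which uses no vertex twice, and all its images under $H$ are nestings. So the other matching has a nesting of size greater than $p-\varepsilon\sqrt N/2$. Taking $p=\lceil(\kappa+\varepsilon)\sqrt N\rceil$ for the upper tail and $p=\lceil(\kappa-\varepsilon/2)\sqrt N\rceil$ for the lower tail reduces the lemma to the statement for $M$ with $\varepsilon/2$ in place of $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Threshold}]
We may assume $k<N$. The orthogonal projection of $\RR^X$ onto $\FF_k$ commutes with the automorphisms of $G$, so all its diagonal entries equal $\rho_k$. Hence
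\begin{equation}\label{Eq:Point}
f(u)^2\leq\rho_k\sum_{v\in X}f(v)^2\quad\text{for all $f\in\FF_k$ and $u\in X$},
\end{equation}
with equality when $f$ is the projection of the indicator of $u$.

$(1)$ By Lemmas~\ref{Lem:Hilbert} and~\ref{Lem:Nesting} we have $1-\rho_k\leq e^{-\delta_0\sqrt N}$ for some $\delta_0>0$ depending only on $\varepsilon$. The case of equality in~\eqref{Eq:Point} gives a density of level $k$ with mass $\rho_k$ at $u_0$. Under it every edge outside $u_0$ has probability at most $1-\rho_k$. Since $\eta\geq1/N$, Lemma~\ref{Lem:Criteria}$(1)$ gives $\alpha(\FF_k)\leq(1-Ne^{-\delta_0\sqrt N})^{-1}$, which implies the claim.

$(2)$ The same lemmas give $\rho_k\leq e^{-\delta_0\sqrt N}$. Let $q:=\lfloor\delta_0\sqrt N/(2\log 2N)\rfloor$. A tour with $T\geq N-q$ is obtained by deleting $q$ edges of $u_0$ and choosing a closing, so there are at most $\binom Nq2^qq!\leq(2N)^q$ such tours. By~\eqref{Eq:Point}, a density $s$ of level $k$ gives them total mass at most $\rho_k(2N)^q\leq1/2$. Thus $\int Ts\,d\mu\leq N-q/2$, and Lemma~\ref{Lem:Criteria}$(2)$ gives $\alpha(\FF_k)\geq1+q/(2N)$.
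\end{proof}

\end{document}
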